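# Global Guarantees for Overparameterized Block Relaxation in Generalized Tensor Regression with Internal Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor regressions with an internal variation penalty are fitted by block relaxation, yet their error bounds describe a global minimizer that the algorithm is not known to find. We prove that one sweep from a random start already gives a rate-optimal estimate. The start must be constant on coarse bins, and the number of fitted components must be at least $R^*$, the product of the multilinear ranks of all modes but the last. We assume a response such as the normal or binomial, and a coefficient of fixed rank with factors of bounded variation and well-conditioned unfoldings. The images are Gaussian with separable covariance or, at high resolution, short-range stationary linear fields. The required sample size does not grow with the number of voxels. With an anchored penalty, the first sweep and all later ones have squared error $O(n^{-2/3})$, the minimax rate. With separated jumps and exactly $R^*$ components, the first sweep has squared error $O(n^{-1}\log n)$. No incoherence, spectral initialization or sample splitting is needed.

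*Key words and phrases:* block relaxation, CP decomposition, internal variation, random initialization, tensor regression.

## 1. Introduction

Regressing a clinical outcome on a medical image can mean estimating millions of coefficients from a few hundred subjects. Two kinds of structure make this possible. Zhou et al. (2013) gave the coefficient tensor a low-rank canonical polyadic (CP) decomposition. Feng et al. (2021) added the internal variation (IV) penalty, which favors piecewise constant factors, and Bai et al. (in press) carried this penalty over to generalized linear models. Such models are usually fitted by block relaxation, which updates one factor matrix at a time by solving a convex problem.

The full objective is not convex, and the statistical theory has not reached the estimate that is computed. Bai et al. (in press) start their algorithm at random, but state their error bound for a global minimizer. Algorithms with guarantees for unstructured low-rank coefficients use a spectral start and need about $\sqrt p$ observations, where $p$ is the number of voxels (Han et al., 2022; Luo and Zhang, 2024). Suzuki et al. (2016) obtain minimax rates for alternating minimization in a kernel model, starting near the truth. Random starts have been analyzed for rank-one matrices (Lee and Stöger, 2023; Chandrasekher et al., 2024). Convex penalties on mixed differences avoid initialization altogether, but give up the low-rank parameterization (Fang et al., 2021; Ortelli and van de Geer, 2021).

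The closest result is that of Arvanitakis et al. (2025). They show that randomly started alternating least squares with $O(r^2)$ components decomposes a fully observed third-order tensor of rank $r$. We take the idea of overparameterizing from them. We know of no corresponding result for regression on tensors of order three or more.

In this paper, we give such a result. It has three parts.

First, we determine how many components make a single noiseless sweep exact. For a tensor of order $D$ with multilinear ranks $r_1,\dots,r_D$, and a random start in spaces of large enough dimension, $R^*=r_1\cdots r_{D-1}$ components suffice. This number is also necessary when the true factors are linearly independent.

Second, we show that the penalized likelihood sweep tracks the noiseless one, uniformly in the image size, if the start is constant on coarse bins. We assume a cumulant function with bounded curvature and a well-conditioned coefficient whose factors have bounded variation. The images are separable Gaussian or, at high resolution, short-range stationary linear fields. With an anchored penalty and at least $R^*$ components, the first sweep comes within $O(n^{-2/3})$ of the global minimum, and it and all later sweeps attain the minimax rate. For Gaussian images, the scalar coefficients are estimated efficiently.

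Third, with separated jumps and exactly $R^*$ components, the first sweep attains the parametric rate up to a factor $\log n$. This result covers the original IV penalty. We also show that the coarse start matters: for large images, the usual voxelwise random start makes the first sweep inconsistent.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. Section 6 contains the proofs.

## 2. Methodology

### 2.1 Notation and Operations

Tensors have size $p_1\times\cdots\times p_D$ with $D\ge2$. Put $p=\prod_dp_d$ and $p_{\min}=\min_dp_d$. The symbols $\circ$, $\odot$ and $*$ denote outer, Khatri–Rao and entrywise products, and $\mathcal A_{(d)}$ is the mode-$d$ unfolding. For matrices $A_d=[a_d^1,\dots,a_d^R]$, write
$$[\![A_1,\dots,A_D]\!]=\sum_{r=1}^Ra_1^r\circ\cdots\circ a_D^r .$$

For a factor vector or a tensor, $\|\cdot\|$ is the root mean square of the entries. Thus $\|\mathcal A\|=p^{-1/2}\|\mathcal A\|_F$. For a vector $a$ with average entry $\operatorname{ave}(a)$, let
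$$\|a\|_{\rm TV}=\sum_j|a_{j+1}-a_j|,\qquad \|a\|_{\rm BV}=\|a\|_{\rm TV}+|\operatorname{ave}(a)|.$$
Then $\|a\|\le\|a\|_\infty\le\|a\|_{\rm BV}$. The sub-Gaussian norm is $\|\cdot\|_{\rm sg}$.

### 2.2 Model framework

We observe $n$ independent copies of $(y,z,\mathcal X)$, where $z\in\mathbb R^q$ and $\mathcal X$ is an image. For $\theta=(\kappa,\mathcal A)$, put
$$\eta(\theta)=z^T\kappa+X(\mathcal A),\qquad X(\mathcal A)=p^{-1/2}\operatorname{vec}(\mathcal X)^T\operatorname{vec}(\mathcal A),$$
and $\|\theta\|=\|\kappa\|_2+\|\mathcal A\|$. With this scaling, $\|\mathcal A\|$ is the Frobenius norm of the coefficient in the usual parameterization.

Given $(z,\mathcal X)$, the response has density $\exp[\{y\eta_0-\psi(\eta_0)\}/\phi+c(y,\phi)]$, where $\eta_0=\eta(\theta_0)$ and $\theta_0=(\kappa_0,\mathcal A_0)$. The loss is
$$L_n(\theta)=\frac1n\sum_{i=1}^n\{\psi(\eta_i(\theta))-y_i\eta_i(\theta)\}.$$

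Let $U_d$ be the column space of $(\mathcal A_0)_{(d)}$, let $r_d=\dim U_d$, and define
$$R^*=r_1\cdots r_{D-1}.$$
If $\mathcal A_0$ has CP rank $R_0$, then $R^*\le R_0^{D-1}$. In three dimensions, one brick has $R^*=1$ and two bricks have $R^*\le4$.

### 2.3 IV regularization

For $\omega\in\{0,1\}$, let $\nu(a)=\|a\|_{\rm TV}+\omega|\operatorname{ave}(a)|$. The objective is
$$Q(\kappa,A_1,\dots,A_D)=L_n(\kappa,[\![A_1,\dots,A_D]\!])+\lambda\sum_{r=1}^R\prod_{d=1}^D\nu(a_d^r).\tag{2.1}$$
The choice $\omega=0$ is the original IV penalty. It leaves a component unpenalized whenever one of its factors is constant. The anchored choice $\omega=1$ removes this degeneracy.

## 3. Estimation

### 3.1 Block relaxation

A sweep visits $d=1,\dots,D$ in turn and minimizes $Q$ jointly over $(\kappa,A_d)$. Each update is a convex problem in $q+Rp_d$ variables, with penalty
$$\lambda\sum_r\xi_r\nu(a_d^r),\qquad \xi_r=\prod_{e\ne d}\nu(a_e^r).$$
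Every update uses the whole sample, and any minimizer may be chosen. We write $\hat\theta=(\hat\kappa,\hat{\mathcal A})$ and $\hat Q$ for the estimate and the objective value after the first sweep.

### 3.2 Initial values

Fix an integer $m\le p_{\min}$.

- Step 1: Divide each axis $d\ge2$ into $m$ consecutive bins whose lengths differ by at most one.
- Step 2: For each $d\ge2$ and $r\le R$, let the initial vector $a_d^r$ be constant on each bin, with independent $N(0,1)$ values.

We call this the coarse start. It does not use the data. The voxelwise start instead draws every entry independently.

## 4. Theoretical Properties

We first treat the noiseless sweep (Theorem 1). We then give the minimax rate for all iterates (Theorem 2) and a faster rate for piecewise constant coefficients (Theorem 3).

Give each $\mathbb R^{p_d}$ an arbitrary inner product, and give tensors the product inner product. A least squares sweep minimizes the distance from $[\![A_1,\dots,A_D]\!]$ to $\mathcal A_0$ over $A_1,\dots,A_D$ in turn.

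**Theorem 1.** *Let $\mathcal A_0\neq0$. For $d\ge2$, let $E_d$ be a subspace with $\dim E_d\ge R+r_d$ and $U_d\cap E_d^\perp=\{0\}$. Suppose the initial vectors have a joint density on $\prod_{d\ge2}E_d^R$.*

*(a) If $R\ge R^*$, then almost surely one least squares sweep reproduces $\mathcal A_0$ exactly.*

*(b) If $R<R^*$ and $\mathcal A_0$ has a CP decomposition whose factors are linearly independent in every mode, then almost surely it does not.*

The first $D-1$ updates move the factors into the spaces $U_d$, as in randomized range finding (Halko et al., 2011). The difficulty is that each factor depends on the earlier ones. We show that their outer products nevertheless span $U_1\otimes\cdots\otimes U_{D-1}$.

For the regression results, fix $K\ge1$. We use the following conditions.

**(C1).** $\psi''>0$ on $\mathbb R$, and the derivatives of $\psi$ of orders two to four are bounded by $K$. Also $\phi$, $\|\kappa_0\|_2$ and $\|z\|_2$ are at most $K$, and $Ezz^T\succeq K^{-1}I$.

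**(C2).** $\mathcal X$ is centered and independent of $z$, and one of the following holds.

- (a) $\operatorname{vec}(\mathcal X)$ is Gaussian with covariance $\Sigma_D\otimes\cdots\otimes\Sigma_1$, and each $\Sigma_d$ has eigenvalues in $[K^{-1},K]$.
- (b) $\mathcal X_j=\sum_{u\in\mathbb Z^D}\beta_u\chi_{j-u}$, where the $\chi_j$ are i.i.d. with mean zero, variance one and $\|\chi_j\|_{\rm sg}\le K$. Moreover $\sum_u(1+\|u\|_1)|\beta_u|\le K$ and $\inf_t|\sum_u\beta_ue^{iu^Tt}|\ge K^{-1}$.

**(C3).** $\mathcal A_0=\sum_{j=1}^{R_0}u_1^j\circ\cdots\circ u_D^j$, with $\|u_d^j\|_{\rm BV}\le K$ and $\|\mathcal A_0\|\le K$. For each $d$, the nonzero singular values of $p^{-1/2}(\mathcal A_0)_{(d)}$ are at least $K^{-1}$, and $\mathcal A_0$ is at distance at least $K^{-1}$ from the tensors that are constant along mode $d$.

**(C4).** Each axis $d$ can be divided into intervals of length at least $p_d/K$ on which all the $u_d^j$ are constant.

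Condition C1 covers normal and binomial responses, but not Poisson responses. The algorithm is not given the covariance in C2 or the intervals in C4. Condition C3 allows linearly dependent factors and nonunique decompositions.

Put $m_0=R+R_0+8R_0^2K^{2D+6}$ and fix $\delta\in(0,1/2]$. Unless stated otherwise, the constants $n_0$ and $C$ depend only on $D,q,K,\psi,R_0,R,m$ and $\delta$. They never depend on $p_1,\dots,p_D$. Probabilities refer to both the data and the start.

**Theorem 2.** *Assume C1–C3. Take $\omega=1$, $R\ge R^*$, $K^{-1}\le n^{2/3}\lambda\le K$, and the coarse start with $m_0\le m\le p_{\min}$. Under C2(b), assume also $p_{\min}\ge n^{2/3}\log n$. For $n\ge n_0$, with probability at least $1-\delta$, the first sweep is well defined and (a) and (b) hold.*

*(a) We have $\hat Q\le\inf Q+Cn^{-2/3}$. Every point with objective value at most $\hat Q$, and hence every later iterate, satisfies*
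$$\|\kappa-\kappa_0\|_2^2+\|\mathcal A-\mathcal A_0\|^2\le Cn^{-2/3}.$$

*(b) Under C2(a), put $w=(z^T,X(\mathcal A_0))^T$ and $\mathcal I=E\{\psi''(\eta_0)ww^T\}$. Then $\hat\kappa-\kappa_0$ is within $Cn^{-2/3}$ of the first $q$ coordinates of*
$$\mathcal I^{-1}\frac1n\sum_{i=1}^n\{y_i-\psi'(\eta_{0i})\}w_i .$$

*(c) Suppose that C2(a) holds and that the $R_0$th singular value of each $p_d^{-1/2}[u_d^1,\dots,u_d^{R_0}]$ is at least $K^{-1}$. There are $c_1,c_2$, depending only on $D,q,K,\psi$, such that one may take $n_0,C\le m^{c_2}$ whenever $m\ge(R/\delta)^{c_1}$.*

The rate in (a) is minimax over C3 when $K$ is large, $\phi$ is fixed and $p_1\ge n^{1/3}$. The argument is classical. Take a rank-one coefficient and perturb its first factor by $\pm c/k$ on $k\asymp n^{1/3}$ bins. The Varshamov–Gilbert bound gives $e^{k/8}$ tensors at mutual squared distances of order $c^2k^{-2}$. Their Kullback–Leibler divergences are $O(c^2k)$, so Fano's inequality applies for small $c$.

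By (b), $\sqrt n(\hat\kappa-\kappa_0)$ is asymptotically normal, with the covariance of the maximum likelihood estimator that knows $\mathcal A_0$ up to scale. By (c), the sample size is polynomial in the rank when the factors are well conditioned.

Smoothed images violate the lower eigenvalue bound in C2(a). For prediction, that bound is needed only on two small subspaces.

**Corollary 1.** *In the setting of Theorem 2 under C2(a), let each $\Sigma_d$ be positive definite with eigenvalues at most $K$. Assume only that $a^T\Sigma_da\ge K^{-1}a^Ta$ on $U_d$, and that $a^T\Sigma_da\ge\gamma a^Ta$ for vectors constant on the $m$ bins, where $\gamma>0$. Then part (a) holds with $\|\mathcal A-\mathcal A_0\|^2$ replaced by the prediction error $EX(\mathcal A-\mathcal A_0)^2$ on a new image. The constants now also depend on $\gamma$.*

**Theorem 3.** *Assume C1–C4. Take $\omega\in\{0,1\}$, $R=R^*$, $K^{-1}\le(n/\log n)^{1/2}\lambda\le K$, and the coarse start with $m_0\le m\le p_{\min}$. Under C2(b), assume also $p_{\min}\ge n$. For $n\ge n_0$, with probability at least $1-\delta$, the first sweep is well defined and*
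$$\|\hat\kappa-\kappa_0\|_2^2+\|\hat{\mathcal A}-\mathcal A_0\|^2\le C\,\frac{\log n}{n}.$$

For fixed rank and number of jumps, Bai et al. (in press) state a squared error of order $n^{-1}\log p$ for a global minimizer, under different conditions. Theorem 3 gives a rate of this kind, free of $p$, for the output of $D$ convex problems.

**Proposition 1.** *Assume C1–C3 with a normal or Bernoulli response, and use the voxelwise start. If $\lambda p_2\cdots p_D\ge C$, then with probability at least $1-\delta$ every solution of the first block problem has constant columns. These columns are zero if $\omega=1$. In either case, any completion of the first sweep has $\|\hat{\mathcal A}-\mathcal A_0\|\ge K^{-1}$.*

For images with equal sides and $D\ge3$, and with $\lambda$ as in either theorem, this failure occurs whenever $p/n$ is large. The penalty weights multiply the variations of the initial vectors, and voxelwise noise has very large variation. If $\omega=1$ and undetermined blocks are left unchanged, the tensor estimate stays at zero. If $\omega=0$, the proposition does not exclude recovery in later sweeps.

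## 5. Discussion

Under the conditions above, a coarse random start and enough components give block relaxation a global statistical guarantee. The extra components make the noiseless sweep exact. The penalty keeps every update in a class whose entropy does not depend on the resolution.

Several questions remain open. We do not treat $R<R^*$, where one sweep can fail and several might succeed. We prove optimality in objective value up to statistical error, but not convergence to an exact global minimizer. The faster rate is proved only for the first sweep with $R=R^*$. Arbitrary image covariances are not covered. Finally, our constants deteriorate for weak components, and $m_0$ is not a practical recommendation.

## 6. Supplementary Material

The reference design is the design itself under C2(a). Under C2(b), it is Gaussian white noise with variance $\beta^2$, where $\beta=\sum_u\beta_u$. In both cases the reference covariance of $X(\mathcal A)$ and $X(\mathcal H)$ is a product inner product $\langle\mathcal A,\mathcal H\rangle_0$. Its factors are $\langle a,b\rangle_d=a^T\Sigma_db/p_d$, where each $\Sigma_d$ has eigenvalues in $[K^{-1},K]$.

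### S.1 Proof of Theorem 1

Use orthonormal coordinates in each $U_d$, and let $\mathcal T$ be the resulting core of $\mathcal A_0$. All its unfoldings have full row rank.

For $d\ge2$, let $Y_d=[y_d^1,\dots,y_d^R]$ hold the projections of the initial vectors on $U_d$. Let $G_d$ be the Gram matrix of the initial vectors. If $Z_d$ holds their coefficients in a basis of $E_d$, then
$$Y_d=M_dZ_d,\qquad G_d=Z_d^TN_dZ_d,\tag{6.1}$$
where $M_d$ has full row rank and $N_d$ is positive definite.

Put $W_d=G_{d+1}*\cdots*G_D$. For $d<D$, the normal equations give updated columns in $U_d$, with coordinates
$$A_d=B_d\Omega_d^{-1},\qquad \Omega_d=(A_1^TA_1)*\cdots*(A_{d-1}^TA_{d-1})*W_d,\tag{6.2}$$
provided $\Omega_d$ is invertible. Column $r$ of $B_d$ is the contraction $\mathcal T(a_1^r,\dots,a_{d-1}^r,\cdot,y_{d+1}^r,\dots,y_D^r)$.

Regard (6.2) as a rational function of arbitrary matrices $Y_d$ and arbitrary symmetric matrices $W_d$. Call a property generic if it holds outside the zero set of a nonzero polynomial. Each property below says that a rational function is nonzero. It is therefore generic as soon as it holds at one point.

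*Step 1: the decoupled sweep.* When all $W_d=I$, the columns evolve separately. Up to scale, each follows
$$x_d=\mathcal T(x_1,\dots,x_{d-1},\cdot,y_{d+1},\dots,y_D).\tag{6.3}$$
Since $x_{d+1}^Ty_{d+1}=\|x_d\|_2^2$, all the $x_d$ are nonzero if $x_1$ is.

The possible values of $x_d$ span $\mathbb R^{r_d}$. For $d=1$, this follows from the rank of $\mathcal T_{(1)}$. For $d\ge2$ and any $u\ne0$, take $y_d=u$ and choose the other $y_e$ so that $x_1\neq0$. This is possible by the rank of $\mathcal T_{(d)}$, and it gives $x_d^Tu=\|x_{d-1}\|_2^2>0$.

Let $R\ge R^*$. It follows that, generically and for every $d<D$, the matrix $\Omega_d$ is invertible, $B_d$ has rank $r_d$, and a given nonzero linear form vanishes on no $a_d^r$. Generically $A_d^TA_d$ also has no zero entry, as we see by taking all columns equal.

*Step 2: spanning.* Index the first $R^*$ columns by $(i_1,\dots,i_{D-1})$ with $i_d\le r_d$. Let $P_d$ be the $r_d\times R$ matrix having the $i_d$th unit vector in that column, and zeros in any remaining columns. We claim that, for $0\le d<D$, generically
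$$\operatorname{rank}(A_1\odot\cdots\odot A_d\odot P_{d+1}\odot\cdots\odot P_{D-1})=R^*.\tag{6.4}$$
This is clear for $d=0$. Take a point satisfying Step 1 and the claim for $d-1$. Changing $W_d$ leaves $A_1,\dots,A_{d-1}$ and $B_d$ fixed. Since the earlier Gram matrices have no zero entries, it can make $\Omega_d$ any symmetric matrix.

Any two subspaces of equal dimension are exchanged by a symmetric orthogonal matrix. Indeed, take principal orthonormal bases $(b_i)$ and $(b_i')$, and multiply the reflections along those vectors $b_i-b_i'$ that are nonzero. These vectors are mutually orthogonal, so the reflections commute.

We can therefore give $A_d$ the row space of $P_d$. The rank of a Khatri–Rao product depends only on the row spaces of its factors. So (6.4) holds at the new point, and the induction is complete.

*Step 3: the actual start.* Split $Z_d$ into its part in $\ker M_d$ and its $N_d$-orthogonal complement. The second part can produce any $Y_d$. The first lies in a space of dimension at least $R$, so it can add any positive semidefinite matrix to $G_d$. Hence the image of (6.1) has interior.

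The map $(G_d)\mapsto(W_d)$ is a diffeomorphism where all entries are nonzero. A nonzero polynomial in $(Y,W)$ is thus a nonzero polynomial in $Z$, and all generic properties hold almost surely. By (6.4), the tensors $a_1^r\circ\cdots\circ a_{D-1}^r$ span $U_1\otimes\cdots\otimes U_{D-1}$. This space contains every mode-$D$ slice of $\mathcal A_0$, which proves (a).

*Step 4: the converse.* Let $F_d$ be the invertible factor matrices of $\mathcal T$. Prescribe vectors $x_d=F_dc_d$ for $d<D$, such that $c_d$ and $h_d=F_d^Tx_d$ have no zero entries. With entrywise division, set
$$t_d=c_d/(h_1*\cdots*h_{d-1}),\qquad t_D=\mathbf 1,\qquad y_{d+1}=F_{d+1}^{-T}(t_d/t_{d+1}).\tag{6.5}$$
Substitution shows that (6.3) returns the prescribed vectors. So the possible tensors $x_1\circ\cdots\circ x_{D-1}$ span a space of dimension $R^*$.

If $R<R^*$, we can choose $R$ of them that are linearly independent together with a fixed nonzero slice of $\mathcal T$. This independence is then generic. By Step 3, that slice almost surely cannot be fitted. ∎

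### S.2 Uniform conditioning

**Lemma 1.** *Assume C2, C3, $R\ge R^*$ and $m_0\le m\le p_{\min}$. There is a constant $\Gamma$ such that, with probability at least $1-\delta$ over the coarse start, the least squares sweep for $\langle\cdot,\cdot\rangle_0$ is exact and has the following properties. Here $A_D$ is the solution of minimum norm.*

*(i) The updated columns lie in $U_d$. All initial and updated columns have BV norm at most $\Gamma$.*

*(ii) The initial columns, and the updated columns for $d<D$, are at distance at least $\Gamma^{-1}$ from the constants.*

*(iii) In each update $d<D$, the Gram matrix of the $R$ fixed outer products has eigenvalues at least $\Gamma^{-1}$. The same holds for $d=D$ if $R=R^*$.*

*Under the assumptions of Theorem 2(c), $\Gamma$ is at most a fixed power of $m$.*

*Proof.* By the singular value bound in C3, every $u\in U_d$ is a contraction of $\mathcal A_0$, in the averaged inner product, with a tensor of norm at most $K\|u\|$. Hence
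$$\|u\|_{\rm BV}\le R_0K^{D+1}\|u\|.\tag{6.6}$$
Let $\Pi u$ be obtained by averaging $u$ over the bins. Then $\|u-\Pi u\|^2\le2\|u\|_{\rm TV}^2/m$. Since $m\ge m_0$, it follows that $\langle u,\Pi u\rangle_d\ge\|u\|^2/(2K)$.

Use the bin indicators as the basis in (6.1). The last inequality and Cauchy–Schwarz show that the eigenvalues of $mM_dM_d^T$ lie between positive constants depending only on $K$. The same is true of $mN_d$.

By C3, some $u\in U_d$ with $\|u\|=1$ is at distance at least $K^{-2}$ from the constants. Center and normalize it, and let $\ell_d$ be the averaged inner product with the result. On $U_d$, the norm of $\ell_d$ is bounded above and away from zero. Moreover, $|\ell_d(a)|$ is at most the distance from $a$ to the constants.

The claims about the initial columns follow from elementary bounds for $m$ normal variables. By (6.6), it remains to bound
$$\Gamma_0=\max_{d<D,\ r\le R}\Big\{\|A_d\|_{\rm op},\ \|\Omega_d^{-1}\|_{\rm op},\ |\ell_d(a_d^r)|^{-1},\ \sigma_{R^*}(A_1\odot\cdots\odot A_{D-1})^{-1}\Big\},$$
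where the matrices are in the coordinates of (6.2) and $\sigma_{R^*}$ is the $R^*$th singular value.

This is a function of the Gaussian matrices $Z_d$ and of $\pi=(\mathcal T,M_d,N_d,\ell_d)_d$. For each of the finitely many rank patterns, $\pi$ lies in a compact set that does not depend on $p$. The proof in S.1 applies at every point of this set. If $\pi_k\to\pi$, then $\Gamma_0(\pi_k,Z)\to\Gamma_0(\pi,Z)<\infty$ almost surely. Hence $\Gamma_0$ is uniformly tight, which proves (i)–(iii).

For the last claim, call a quantity moderate if it and its reciprocal are bounded by a fixed power of $R/\delta$. First take $W_d=I$ and replace $Y_d$ by $\sqrt mY_d$. Its columns are independent Gaussian vectors with well-conditioned covariance.

For a unit tensor $\mathcal S$, the function $f(y)=\mathcal S(x_1,\dots,x_{D-1})$ defined by (6.3) is a polynomial of degree at most some $k_D$ depending only on $D$. The inequality of Carbery and Wright (2001) states that such a polynomial in Gaussian variables satisfies
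$$P(|f|\le t\|f\|_{L_2})\le C_Dt^{1/k_D}.\tag{6.7}$$

To bound $\|f\|_{L_2}$ below, draw the vectors $c_d$ in (6.5) as standard Gaussians. Apply (6.7) to polynomials in these vectors. With positive probability, $|\mathcal S(F_1c_1,\dots,F_{D-1}c_{D-1})|$ and the absolute values of all entries of $c_d$ and $h_d$ are moderate. So $|f(y)|$ is moderate at some point $y$ of polynomially bounded norm. The Hermite expansion of $f$ has polynomially many terms, and Cauchy–Schwarz gives an inverse polynomial lower bound on $\|f\|_{L_2}$.

Now apply (6.7) to each of the first $R^*$ columns of the Khatri–Rao product, with $\mathcal S$ orthogonal to the other $R^*-1$. The smallest singular value is at least the smallest of these distances divided by $\sqrt{R^*}$. Taking a rank-one $\mathcal S$ with a factor proportional to $\ell_d$ also bounds $|\ell_d(x_d)|$ and $\|x_d\|_2$ below. Gaussian tails give the upper bounds. Thus $\Gamma_0$ is moderate with probability at least $1-\delta/2$.

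For the actual start, $E\|G_d/\operatorname{tr}N_d-I\|_F^2\le CR^2/m$, with $C$ depending only on $K$. The recursion (6.2) involves boundedly many products and moderately conditioned inverses. Its Lipschitz constant near $W_d=I$ is therefore polynomial, and the bound persists when $m\ge(R/\delta)^{c_1}$. Undoing the scalar rescalings costs a fixed power of $m$. ∎

From now on we condition on a start satisfying Lemma 1. We use boundedly many exceptional events and divide $\delta$ among them.

### S.3 The population sweep

Let $L=EL_n$, and let $L^0$ be the same function under the reference design. Both designs satisfy $\|\eta(\Delta)\|_{\rm sg}\le C\|\Delta\|$ and $E\eta(\Delta)^2\ge c\|\Delta\|^2$. For $\|\theta\|\le T$, it follows that
$$c_T\|\Delta\|^2\le E\{\psi''(\eta(\theta))\eta(\Delta)^2\}\le C\|\Delta\|^2.\tag{6.8}$$
For the lower bound, restrict to $|\eta(\theta)|\le t$. By Cauchy–Schwarz, this keeps at least half of $E\eta(\Delta)^2$ when $t$ is large.

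Run an unpenalized sweep on $L^0$. Let $\theta_d^*=(\kappa_d^*,\mathcal A_d^*)$ be the result of update $d$, and let $V_d$ be the space of tensors searched in that update. Convexity and (6.8) give
$$L^0(\theta)-L^0(\theta_0)\ge c\min(\|\theta-\theta_0\|^2,\|\theta-\theta_0\|).$$
So $\theta_d^*$ exists, and comparison with $\theta=0$ shows that it is bounded.

Put $\mu(\theta)=E\psi''(\eta(\theta))$ under the reference design. Gaussian integration by parts turns the first-order condition into
$$\mu(\theta_d^*)\langle\mathcal A_d^*,\mathcal H\rangle_0=\mu(\theta_0)\langle\mathcal A_0,\mathcal H\rangle_0,\qquad \mathcal H\in V_d .$$
This is the proportionality argument of Brillinger (1983) and Li and Duan (1989). It shows that $\mathcal A_d^*$ is the projection of $\mathcal A_0$ on $V_d$, multiplied by a number in $[c,C]$.

Scalar multiples do not change the later spaces $V_d$. Hence the population factors $a_d^{*r}$ satisfy Lemma 1 with a larger $\Gamma$, and $\theta_D^*=\theta_0$.

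Define $|\mathcal H|$ as the infimum of $\sum_j\prod_d\|h_d^j\|_{\rm BV}$ over CP decompositions of $\mathcal H$ with at most $2R+R_0$ terms. Under C2(b), we claim that
$$|\{\nabla L(\theta_d^*)-\nabla L^0(\theta_d^*)\}(v,\mathcal H)|\le C(\|v\|_2+|\mathcal H|)/p_{\min}.\tag{6.9}$$
Under C2(a), the left side is zero.

To prove the claim, let $|\mathcal A|\le C$ and $|\mathcal H|\le1$, and extend both tensors by zero. Then $p^{-1}\sum_j|\mathcal H_{j+u}-\mathcal H_j|\le3\|u\|_1/p_{\min}$. Summing against the coefficients $\beta_u$ gives
$$\operatorname{cov}\{X(\mathcal A),X(\mathcal H)\}=\langle\mathcal A,\mathcal H\rangle_0+O(1/p_{\min}).$$
Both variables are sums of the $\chi_j$, with coefficients of size $O(p^{-1/2})$ and bounded sum of squares.

Fix $z$ and let $f=\psi'(z^T\kappa+\cdot)$. Taylor expansion in each $\chi_j$ gives
$$E\{f(X(\mathcal A))X(\mathcal H)\}=\operatorname{cov}\{X(\mathcal A),X(\mathcal H)\}\,Ef'(X(\mathcal A))+O(p^{-1/2}).$$
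For independent centered $S_j$, the Wasserstein distance from $\sum S_j$ to the normal law of the same variance is at most $\sum E|S_j|^3/\sum ES_j^2$ (Goldstein, 2010). Here that ratio is $O(p^{-1/2})\le O(1/p_{\min})$. The first three derivatives of $f$ are bounded, so $Ef(X(\mathcal A))$ and $Ef'(X(\mathcal A))$ are within $O(1/p_{\min})$ of their reference values. Applying these facts at $\theta_d^*$ and $\theta_0$ proves (6.9).

### S.4 Empirical process bounds

Write $\mathbb P_n$ for the sample average and $P$ for expectation over one observation. Fix a bounded, nonrandom $\theta^*$. Define
$$\zeta(\Delta)=(\mathbb P_n-P)\big[\{y-\psi'(\eta(\theta^*))\}\eta(\Delta)\big],$$
$$\mathcal F(\rho,M)=\{\Delta=(v,\mathcal H):\|\Delta\|\le\rho,\ |\mathcal H|\le M\}.$$

**Lemma 2.** *Define $\operatorname{Rem}$ by*
$$L_n(\theta^*+\Delta)-L_n(\theta^*)=L(\theta^*+\Delta)-L(\theta^*)-\zeta(\Delta)+\operatorname{Rem}(\Delta).$$
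*If $0<\rho\le M\le n\rho$, then*
$$E\sup_{\mathcal F(\rho,M)}|\zeta|\le C\sqrt{M\rho/n},\qquad E\sup_{\mathcal F(\rho,M)}|\operatorname{Rem}|\le C\rho\sqrt{M\rho/n}.$$

*Proof.* The unit BV ball has $\|\cdot\|$-entropy at most $C/u$ at scale $u$, uniformly in its dimension. This follows from the same bound for bounded monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). Covering each factor separately bounds the entropy of $\{|\mathcal H|\le M\}$ by $CM/u$. The entropy integral of $\mathcal F(\rho,M)$ is therefore at most $C\sqrt{M\rho}$.

Consider a class of functions with sub-Gaussian radius at most one and entropy integral at most $s\ge1$ in that norm. Theorem 5.5 of Dirksen (2015) gives
$$E\sup_f|(\mathbb P_n-P)f^2|\le C(s/\sqrt n+s^2/n).$$
Now take two classes with radii at most $\rho_1,\rho_2$ and entropy integrals at most $s\rho_1,s\rho_2$. Normalizing and polarizing gives
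$$E\sup_{f,g}|(\mathbb P_n-P)fg|\le C\rho_1\rho_2(s/\sqrt n+s^2/n).\tag{6.10}$$

Take $s=C\sqrt{M/\rho}$. The residual is sub-Gaussian by C1, so (6.10) proves the first bound. For the second, $\psi'$ is Lipschitz and
$$\operatorname{Rem}(\Delta)=\int_0^1(\mathbb P_n-P)\big[\{\psi'(\eta(\theta^*+t\Delta))-\psi'(\eta(\theta^*))\}\eta(\Delta)\big]\,dt .$$
Apply (6.10) with both radii of order $\rho$. ∎

### S.5 One block update

We distinguish two cases.

- In the slow case, $\varepsilon=n^{-1/3}$ and $\lambda\asymp\varepsilon^2$.
- In the fast case, C4 holds, $\varepsilon=(n^{-1}\log n)^{1/2}$ and $\lambda\asymp\varepsilon$.

Under C2(b), the assumptions of the two theorems give $p_{\min}^{-1}\le\varepsilon^2/\log n$.

**Lemma 3.** *Let $d<D$, or let $d=D$ and $R=R^*$. Suppose that, for all $e<d$ and all $r$,*
$$\|\hat a_e^r-a_e^{*r}\|\le C\varepsilon,\qquad\|\hat a_e^r\|_{\rm BV}\le C.\tag{6.11}$$
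*For $n\ge n_0$, outside an event of probability at most $\delta$, block $d$ has a minimizer. Every minimizer satisfies (6.11) for $e=d$, and also $\|\hat\kappa-\kappa_d^*\|_2\le C\varepsilon$, with a larger $C$.*

*Proof.* Write $a_r=a_d^{*r}$ and $\theta^*=\theta_d^*$. Let $\hat b_r$ and $b_r$ be the outer products of the fixed factors in the sample and population sweeps. In $h\circ b_r$, the vector $h$ occupies mode $d$.

By (6.11), $\|\hat b_r-b_r\|\le C\varepsilon$. Lemma 1 then shows that, for large $n$, the Gram matrix of the $\hat b_r$ has eigenvalues in $[c,C]$. It also gives $c\le\xi_r\le C$, because total variation dominates the distance to the constants.

Put $\tilde\theta=(\kappa_d^*,\sum_ra_r\circ\hat b_r)$, so that $\|\tilde\theta-\theta^*\|\le C\varepsilon$. For an increment $(v,h)=(v,h_1,\dots,h_R)$, let
$$\Delta=\Big(v,\sum_rh_r\circ\hat b_r\Big),\qquad x=\|v\|_2+\sum_r\|h_r\|,\qquad S=\sum_r\nu(h_r).$$
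Then $\|\Delta\|\asymp x$.

Let $F(v,h)$ be the objective at $(\kappa_d^*+v,a+h)$ minus its value at $(\kappa_d^*,a)$. This is a convex function with $F(0)=0$. It suffices to show that $F>0$ on the boundary of the compact convex set
$$\mathcal N=\{x\le\tau\varepsilon,\ S\le\tau^2\}$$
for a large constant $\tau$. Below, $c$ and $C$ do not depend on $\tau$, while the $o(\cdot)$ terms may.

By (6.8), replacing $\nabla L(\tilde\theta)\Delta$ with $\nabla L(\theta^*)\Delta$ costs at most $C\varepsilon x$. Replacing $\hat b_r$ with $b_r$ in $\Delta$ costs the same. The resulting direction is feasible in the population block, so its derivative is $o(\varepsilon^2)$ by (6.9).

On $\mathcal N$, the three points $\Delta$, $\tilde\theta-\theta^*$ and $\tilde\theta+\Delta-\theta^*$ lie in $\mathcal F(C\tau\varepsilon,C\tau^2)$. Lemma 2 is uniform over this set, so the dependence of $\hat b_r$ on the data causes no difficulty. Using it with (6.8) and Markov's inequality gives
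$$F(v,h)\ge cx^2-C\varepsilon x-\zeta(\Delta)+\lambda\sum_r\xi_r\{\nu(a_r+h_r)-\nu(a_r)\}-o(\varepsilon^2).\tag{6.12}$$
Also $|\zeta(\Delta)|\le C\tau^{3/2}\sqrt{\varepsilon/n}$, and the penalty term is at least $\lambda(cS-C)$.

*Slow case.* Here $\sqrt{\varepsilon/n}=\varepsilon^2$. On the boundary of $\mathcal N$,
$$F\ge\{c\tau^2-C\tau^{3/2}-o(1)\}\varepsilon^2>0$$
when $\tau$, and then $n$, is large.

*Fast case.* Where $S=\tau^2$, the penalty term is at least $c\tau^2\varepsilon$ for large $\tau$, and the negative terms are $o(\varepsilon)$. It remains to treat $x=\tau\varepsilon$.

Put $\zeta_r(h)=\zeta(0,h\circ b_r)$ and decompose
$$\zeta(\Delta)=\zeta(v,0)+\sum_r\zeta_r(h_r)+\zeta\Big(0,\sum_rh_r\circ(\hat b_r-b_r)\Big).$$
The first term is at most $Cx/\sqrt n$. The argument of the last lies in $\mathcal F(C\tau\varepsilon^2,C\tau^2)$, so that term is $o(\varepsilon^2)$ by Lemma 2. We will show that, uniformly on $\mathcal N$,
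$$\lambda\xi_r\{\nu(a_r+h_r)-\nu(a_r)\}-\zeta_r(h_r)\ge-C\varepsilon\|h_r\|-o(\varepsilon^2).\tag{6.13}$$
Then (6.12) gives $F\ge\{c\tau^2-C\tau-o(1)\}\varepsilon^2>0$, which completes the proof.

For an interval $I$, let $|I|$ be its length divided by $p_d$. The fourth moment bound for an independent sum gives $E\zeta_r(1_I)^4\le C|I|^2/n^2$. Every subinterval of an interval $J$ is a union of at most two dyadic pieces of each size. Summing the $L_4$ norms of the maxima over these sizes gives
$$E\,T_J^2\le C|J|/n,\qquad T_J=\max_{I\subset J}|\zeta_r(1_I)|.\tag{6.14}$$

The next construction follows the lower interpolant of Lin et al. (2017). Write $h=h_r$. The vector $a_r$ lies in $U_d$, so it is constant on the intervals of C4. Split each interval into two halves, and index each half starting from the end of the interval. Each half has relative length at least $1/(3K)$. The triangle inequality gives
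$$\nu(a_r+h)-\nu(a_r)\ge\sum_{\text{halves}}\{\operatorname{TV}(h)-|h(1)|\}-\|h\|,\tag{6.15}$$
where $\operatorname{TV}$ is the variation within the half.

On one half, suppose $h(1)\ge0$; the other case is symmetric. Define
$$g(t)=\min_{s\le t}\max\{h(s),0\}.$$
Then $g$ is nonincreasing and $0\le g\le|h|$. Each nonzero increment of $g$ has the sign of the corresponding increment of $h$ and is no larger in size. Therefore $\operatorname{TV}(h)=\operatorname{TV}(g)+\operatorname{TV}(h-g)$. The last value of $g$ is at most $C\|h\|$, so
$$\operatorname{TV}(h)-|h(1)|\ge\operatorname{TV}(h-g)-C\|h\|.\tag{6.16}$$

On this half, $h-g$ starts at zero. Summation by parts and (6.14) bound its contribution to $\zeta_r$ by $Cn^{-1/2}\operatorname{TV}(h-g)$. For large $n$, this is at most $\lambda\xi_r\operatorname{TV}(h-g)$.

To bound $\zeta_r(g)$, divide the half into consecutive intervals $J_0,J_1,\dots$ of lengths $2^k\lceil p_d/n\rceil$, truncating the last. There are $O(\log n)$ of them, so (6.14) gives $\sum_kT_{J_k}^2/|J_k|\le C\varepsilon^2$ with the required probability.

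Let $g_k=\max_{J_k}g$. Monotonicity gives $|\zeta_r(g1_{J_k})|\le g_kT_{J_k}$. It also gives $g_k^2|J_k|\le2\|g1_{J_{k-1}}\|^2$ for $k\ge1$. The interval $J_0$ either is a single point or has $|J_0|\le2/n$. By Cauchy–Schwarz,
$$|\zeta_r(g)|\le C\varepsilon\big(\|h\|+n^{-1/2}\|h\|_\infty\big)\le C\varepsilon\|h\|+o(\varepsilon^2).$$
Together with (6.15) and (6.16), this proves (6.13). ∎

### S.6 Proofs of Theorems 2 and 3 and Corollary 1

*Theorem 3.* Apply the fast case of Lemma 3 for $d=1,\dots,D$, and use $\theta_D^*=\theta_0$. ∎

*Theorem 2(a).* Apply the slow case of Lemma 3 for $d<D$. In the last block, the choice $(\kappa_0,a_D^{*1},\dots,a_D^{*R})$ is feasible. Its difference from $\theta_0$ lies in $\mathcal F(C\varepsilon,C)$, and its penalty is at most $C\lambda$. Since $\nabla L(\theta_0)=0$, Lemma 2 and (6.8) bound its objective value by $L_n(\theta_0)+C\varepsilon^2$.

Take any point whose objective value is no larger, and put $\Delta=(v,\mathcal H)=\theta-\theta_0$. As $\omega=1$ and $\mathcal A_0$ satisfies C3,
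$$L_n(\theta_0+\Delta)-L_n(\theta_0)+\lambda|\mathcal H|\le C\varepsilon^2.\tag{6.17}$$
By convexity of $L_n$ and homogeneity of $|\cdot|$, this also holds for $t\Delta$ with $0\le t\le1$.

Suppose $\Delta\notin\mathcal F(\tau\varepsilon,\tau^2)$. Choose $t$ so that $t\Delta$ lies in this set with one constraint active. By Lemma 2 and (6.8), the left side of (6.17) at $t\Delta$ is at least $\{c\tau^2-C\tau^{3/2}-o(1)\}\varepsilon^2$. This is a contradiction for large $\tau$ and $n$.

Thus the whole level set has $\Delta\in\mathcal F(C\varepsilon,C)$. On it, $L_n(\theta)\ge L_n(\theta_0)-C\varepsilon^2$, so the penalty is at most $C\varepsilon^2$. In particular, the last block has a compact level set and hence a minimizer. Finally, $\inf Q\ge L_n(\theta_0)-C\varepsilon^2$, which gives the bound on $\hat Q$.

*Theorem 2(b).* Write $\hat\eta=\eta(\hat\theta)$ and $\Delta=(v,\mathcal H)=\hat\theta-\theta_0$. Differentiating the last block in $\kappa$ and in the scale of $A_D$ gives
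$$\mathbb P_n\{y-\psi'(\hat\eta)\}z=0,\qquad \mathbb P_n\{y-\psi'(\hat\eta)\}X(\hat{\mathcal A})=O(\varepsilon^2),$$
since the second expression equals the penalty. By (6.8) and (6.10), $\mathbb P_n\{y-\psi'(\hat\eta)\}X(\mathcal H)=O(\varepsilon^2)$. Hence $\mathbb P_n\{y-\psi'(\hat\eta)\}w=O(\varepsilon^2)$.

Apply (6.10) again, followed by Taylor's theorem, to get
$$\mathbb P_n\{y-\psi'(\eta_0)\}w=P\{\psi''(\eta_0)\eta(\Delta)w\}+O(\varepsilon^2).$$
Write $\mathcal H=t\mathcal A_0+\mathcal H^\perp$, orthogonally for $\langle\cdot,\cdot\rangle_0$. Under $P$, the variable $X(\mathcal H^\perp)$ is centered and independent of $w$. The expectation on the right is therefore $\mathcal I(v^T,t)^T$. Since $\mathcal I\succeq cI$ by (6.8), the claim follows.

*Theorem 2(c).* Here $R_0\le R\le m$, $\delta^{-1}\le m$, and $\Gamma$ is at most a fixed power of $m$. We use (6.8) only on a ball whose radius depends on $D,q,K,\psi$. The entropy constant in Lemma 2 is $O(R^2)$.

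All other constants in the slow case, including $\tau$, arise from boundedly many sums, products and reciprocals of these quantities. Under C2(a), each $o(1)$ term is at most such a constant times $n^{-1/3}$. There are only $D$ updates, so $C$ and $n_0$ are bounded by a fixed power of $m$. ∎

*Corollary 1.* The compactness argument in Lemma 1 uses the lower eigenvalue bound only on $U_d$ and on the bin space. In S.3, S.4, the slow case of Lemma 3 and the proof of part (a), replace $\|\cdot\|$ by the norms induced by the $\Sigma_d$.

These norms are at most $C\|\cdot\|$, so the entropy bounds remain valid. Inequality (6.8) holds in them because the design is Gaussian, and Lemma 1(iii) already concerns their Gram matrices. Since $\omega=1$, the norm $\nu$ dominates the new vector norms up to a constant, which gives $\xi_r\ge c$. The quantity $S$ controls the BV norms of the increments directly. The rest of the argument is unchanged. ∎

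### S.7 Proof of Proposition 1

Let $b_r=a_2^r\circ\cdots\circ a_D^r$ for the voxelwise start. With probability at least $1-\delta/2$, we have $\|b_r\|\le C$ and $\xi_r\ge cp_2\cdots p_D$ for all $r$.

Suppose a minimizing $a_1^r$ has a nonzero jump at $t$. The objective is differentiable along the centered step vector $f_t$ with a unit jump at $t$. Hence
$$\lambda\xi_r=\big|\mathbb P_n\{y-\psi'(\hat\eta)\}X(f_t\circ b_r)\big|.\tag{6.18}$$

The mean squared residual is at most one for a Bernoulli response. For a normal response it is at most $\mathbb P_ny^2$, by comparison with the zero fit. The dyadic argument behind (6.14) gives $E\max_tX(f_t\circ b_r)^2\le C$.

By Cauchy–Schwarz and Markov's inequality, the right side of (6.18) is at most $C$ for all $t$ and $r$, with probability at least $1-\delta/2$. This contradicts (6.18) when $\lambda p_2\cdots p_D$ is large, so every column is constant. If $\omega=1$, the same argument along the constant vector shows that every column has average zero.

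The remaining updates of the sweep do not change $A_1$. Thus $\hat{\mathcal A}$ is constant along mode 1, and C3 gives the result. ∎

## References

Arvanitakis, D., V. Srinivas, and A. Vijayaraghavan (2025). Guarantees for alternating least squares in overparameterized tensor decompositions. *Advances in Neural Information Processing Systems 38*.

Bai, Y., T. Li, and Y. Sui (in press). Generalized tensor regression with internal variation regularization. *Statistica Sinica*. doi:10.5705/ss.202024.0281.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, pp. 97–114. Wadsworth.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters 8*, 233–248.

Chandrasekher, K. A., M. Lou, and A. Pananjady (2024). Alternating minimization for generalized rank-1 matrix sensing: sharp predictions from a random initialization. *Information and Inference 13*.

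Dirksen, S. (2015). Tail bounds via generic chaining. *Electronic Journal of Probability 20*(53), 1–29.

Fang, B., A. Guntuboyina, and B. Sen (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *The Annals of Statistics 49*, 769–792.

Feng, L., X. Bi, and H. Zhang (2021). Brain regions identified as being associated with verbal reasoning through the use of imaging regression via internal variation. *Journal of the American Statistical Association 116*, 144–158.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *The Annals of Probability 38*, 1672–1689.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review 53*, 217–288.

Han, R., R. Willett, and A. R. Zhang (2022). An optimal statistical and computational framework for generalized tensor estimation. *The Annals of Statistics 50*, 1–29.

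Lee, K. and D. Stöger (2023). Randomly initialized alternating least squares: fast convergence for matrix sensing. *SIAM Journal on Mathematics of Data Science 5*, 774–799.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*, 1009–1052.

Lin, K., J. Sharpnack, A. Rinaldo, and R. J. Tibshirani (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. *Advances in Neural Information Processing Systems 30*.

Luo, Y. and A. R. Zhang (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *The Annals of Statistics 52*, 2583–2612.

Ortelli, F. and S. van de Geer (2021). Tensor denoising with trend filtering. arXiv:2101.10692.

Suzuki, T., H. Kanagawa, H. Kobayashi, N. Shimizu, and Y. Tagami (2016). Minimax optimal alternating minimization for kernel nonparametric tensor learning. *Advances in Neural Information Processing Systems 29*.

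van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhou, H., L. Li, and H. Zhu (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association 108*, 540–552.
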